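# Interior-Point-Methods: Matching Upper and Lower Bounds for the Gap Between the Two Best Vertices in the Rotation-Symmetry-Model

Claude

*Autonomous unpublished manuscript*

An interior-point-method can be stopped by rounding once its iterate is better than the second best vertex. Huhn and Borgwardt based an average case analysis on this criterion. We determine how far their estimate of the gap between the two best vertices can be improved. Let $\Gamma$ be the relative gap, capped at 1, of a random linear program with $n\ge3$ variables and $m\ge 3n$ constraints, and let $N=n^4((m/n)^{2/(n-1)}-1)$. For every distribution in the Rotation-Symmetry-Model and all $\varepsilon\le 1/N$, the probability that $\Gamma\le\varepsilon$ is $O(N\varepsilon\ln\frac{e}{N\varepsilon})$. For the uniform distribution on the sphere we prove a matching lower bound, with absolute constants, and show that $\Gamma$ is of order $1/N$ in probability. For this distribution and each fixed $n\ge3$, we also show that their barrier method takes $\Theta(\sqrt m\ln m)$ iterations on average as $m\to\infty$.

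*Key Words:* Linear Programming, Interior Point Methods, Termination, Probabilistic Analysis, Lower Bounds

## 1. PREFACE

The iterates of an interior-point-method (IPM) never reach a vertex, so an exact solution requires a termination procedure. In the worst case, the accuracy at which such a procedure is certain to succeed depends on the encoding length. For random data an inverse polynomial accuracy is usually enough. This was shown in different models by Ye [14], Anstreicher et al. [1] and Spielman and Teng [11].

Huhn and Borgwardt [8] studied termination in the Rotation-Symmetry-Model, which underlies Borgwardt's analysis of the simplex-method [4, 5]. Their rounding procedure moves to a vertex without worsening the objective. It therefore succeeds once the remaining error is smaller than the difference $U$ between the two best vertex values.

Much of [8] is devoted to the distribution of $U$, for data uniform on the sphere and under a condition $\|x_{opt}\|\le 1/q$. The resulting bound on the probability of $U\le\varepsilon$ decays more slowly than $\varepsilon^{3/7}$. It is nontrivial only for $\varepsilon=O(n^{-10/3}m^{-n/(n-1)})$. It yields $O(\sqrt m\,(n|\ln q|+\ln m))$ iterations in phase II, and no lower bounds are given.

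We ask for the true order of this distribution function. In [8] the gap is written as a product of four factors, which are estimated separately. We keep the factors together and sum over the edges of the polyhedron. One step compares the measure of a normal cone with that of its wall, an idea due to Borgwardt [4, 5]. Measures of shifted normal cones also appear in [7].

Section 2 contains the upper bound and Section 3 the lower bound. Section 4 draws consequences for iteration counts.

Our results concern $n\ge3$, $m\ge3n$ and the relative gap $\Gamma=\min\{1,U/v^Tx_{opt}\}$. Put

$$N:=n^4\Big((m/n)^{2/(n-1)}-1\Big).\tag{1}$$

There are absolute constants $c,C>0$ such that

$$c\,N\varepsilon\ln\frac e{N\varepsilon}\ \le\ P(\Gamma\le\varepsilon)\ \le\ C\,N\varepsilon\ln\frac e{N\varepsilon}\qquad(0<\varepsilon\le1/N).$$

The upper bound holds for every rotation-symmetric distribution (Theorem 2.1). The lower bound holds for the uniform distribution on the sphere (Theorem 3.1), which is therefore the worst case of the model up to a constant. On the sphere the typical relative gap is of order $1/N$. This is $n^{-3}$ for $m=3n$, and $m^{-2/(n-1)}$ for fixed $n$.

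After a scaling of the objective, phase II of [8] takes $O(\sqrt m\ln m)$ iterations on average for every rotation-symmetric distribution, with no condition on $x_{opt}$ (Theorem 4.1). On the sphere this order is attained for each fixed $n$ (Theorem 4.2). On the sphere with $m=O(n)$ and $n\to\infty$, every short-step method started at the origin needs this many steps, with high probability, to pass the second best vertex (Theorem 4.3).

## 2. AN UPPER BOUND FOR EVERY ROTATION-SYMMETRIC DISTRIBUTION

### 2.1. Mathematical Introduction

#### 2.1.1. The Model and the Gap

We consider

$$\text{maximize } v^Tx\quad\text{subject to } a_1^Tx\le1,\dots,a_m^Tx\le1,\qquad x\in\mathbb R^n,\tag{P}$$

always with $n\ge3$ and $m\ge3n$. Then $2n^3\le N\le m^4$.

In the *RSM*, the vectors $a_1,\dots,a_m,v$ are independent with a common rotation-invariant law $F$ on $\mathbb R^n\setminus\{0\}$. In the *uni-RSM*, $F$ is uniform on the unit sphere. Almost surely any $n$ of these vectors are linearly independent, and no point has $n+1$ active constraints.

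For a set $\Delta$ of $n$ indices, let $x_\Delta$ solve $a_i^Tx=1$ for $i\in\Delta$. It is optimal exactly when it is feasible and $v\in\operatorname{cone}(a_i:i\in\Delta)$. Hence, given $v$, the optimal basis and its vectors, the other $a_j$ are independent with law $F$ conditioned on $a^Tx_{opt}\le1$.

Let $\mathcal B$ be the event that (P) has an optimum $x_{opt}$, and let $x_{II}$ be a best vertex among the others. Define

$$\Gamma:=\min\Big\{1,\ \frac{v^Tx_{opt}-v^Tx_{II}}{v^Tx_{opt}}\Big\},$$

with $\Gamma:=1$ if $x_{opt}$ or $x_{II}$ does not exist. The length of $v$ does not affect $\Gamma$.

The letters $c,C$ denote positive constants, absolute unless stated otherwise. The sign $\asymp$ means equality up to such factors.

#### 2.1.2. Spherical Caps

One coordinate of a uniform unit vector in $\mathbb R^n$ has density $g(z)=\gamma_n(1-z^2)^{(n-3)/2}$ on $(-1,1)$, where $c\sqrt n\le\gamma_n\le\sqrt n$. Set $g=0$ elsewhere and $Q(z):=\int_z^\infty g$.

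**LEMMA 2.1.**

1. *For all real $z$,*
$$g(z)(nz+\sqrt n)\le C\frac N{n^2}\Big(Q(z)+\frac nm\Big).$$
2. *Let $0<\eta<1$ and $\frac{\eta n}m\le Q(z)\le\min\{\frac n{\eta m},0.4\}$. Then $z\ge\frac1{10\sqrt n}$ and $mzg(z)\ge c_\eta N/n^2$, where $c_\eta>0$ depends only on $\eta$.*

*Proof.* Put $k=(n-1)/2$, $\kappa=z^2/(1-z^2)$ and $\kappa_0=N/n^4\ge2/n$. Thus $(1+\kappa_0)^k=m/n$. For $0\le z<1$ we have

$$Q(z)\asymp\frac{(1+\kappa)^{-k}}{1+\sqrt n z},\qquad g(z)(nz+\sqrt n)\asymp(n+n^2\kappa)\,Q(z).\tag{2}$$

Indeed, for $z\ge n^{-1/2}$ the derivative of $-(1-z^2)^k/z$ is $(n-2+z^{-2})(1-z^2)^{k-1}\asymp\sqrt n\,g(z)$. This gives the first relation in that range. For smaller $z$ both of its sides are of order 1. The second relation follows from the first.

*Part 1:* It suffices to treat $0\le z<1$. If $\kappa\le\kappa_0$, the claim follows from (2). If $\kappa>\kappa_0$, convexity gives

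$$\frac{(1+\kappa)^k}{\kappa}\ge\frac{(1+\kappa_0)^k-1}{\kappa_0}\ge\frac{2m}{3n\kappa_0}.$$

Hence $\kappa Q(z)\le C\kappa_0n/m$, and (2) applies again.

*Part 2:* The bound on $z$ follows from $0.1\le Q(0)-Q(z)\le\sqrt n z$. By (2) and $Q(z)\le n/(\eta m)$,

$$\ln\frac{1+\kappa_0}{1+\kappa}\le\frac1k\ln\frac{C(1+\sqrt nz)}\eta\le C_\eta z^2 .$$

As $z^2\le1$ and $(1+\kappa)z^2=\kappa$, this gives $\kappa_0\le C'_\eta\kappa$. Therefore $mzg(z)\ge c\,mn\kappa Q(z)\ge c_\eta n^2\kappa_0$. ∎

We need one further estimate. Let $\omega$ be a uniform unit vector in a space of dimension $n-1$, let $X$ be a real affine function of $\omega$, and let $\|f\|\le1$. Then

$$E[X^4]\le3E[X^2]^2,\qquad E\big[X^2;\ |f^T\omega|\le5/\sqrt n\,\big]\ge\tfrac12E[X^2].\tag{3}$$

The first inequality holds because a coordinate of $\omega$ is symmetric, with second moment $1/(n-1)$ and fourth moment $3/(n^2-1)$. The second follows by Cauchy–Schwarz, since the excluded event has probability at most $0.06$.

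#### 2.1.3. The Violation Probability of the Optimum

Let $V(x):=F\{a:a^Tx>1\}$. The next lemma uses the moment argument of Campi and Garatti [6].

**LEMMA 2.2.** *Let $f\ge0$ be measurable and $\Delta=\{1,\dots,n\}$.*

1. $E[f(V(x_\Delta));\ v\in\operatorname{cone}(a_1,\dots,a_n)]=\int_0^{1/2}f(\xi)\,n\xi^{n-1}d\xi$.
2. *Let $\Xi$ be the $n$-th smallest of $m$ independent uniform numbers in $[0,1]$. Then $E[f(V(x_{opt}));\mathcal B]=E[f(\Xi);\ \Xi<\frac12]$. In particular $E[V(x_{opt});\mathcal B]\le n/m$.*

*Proof.* Write the left side of Part 1 as $\int f\,d\pi$. The measure $\pi$ on $[0,1]$ does not depend on $m$. Summation over bases gives

$$E[f(V(x_{opt}));\mathcal B]=\binom mn\int f(\xi)(1-\xi)^{m-n}d\pi(\xi).$$

By Wendel's theorem [13], applied to $a_1,\dots,a_m,-v$,

$$P(\mathcal B)=2^{-m}\sum_{k\ge n}\binom mk=\binom mn\int_0^{1/2}(1-\xi)^{m-n}\,n\xi^{n-1}d\xi .$$

Both identities hold for every $m\ge n$. Taking $f=1$ determines all moments of $\pi$, hence $\pi$ itself. Both parts follow. ∎

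### 2.2. From the Gap to a Sum over Edges

In the rest of Section 2 we take $v$ uniform in the unit ball $\Omega$. For a set $J$ of $n-1$ indices and for $x\ne0$ put

$$\alpha_J:=\frac{\operatorname{vol}_{n-1}(\operatorname{cone}(a_k:k\in J)\cap\Omega)}{\operatorname{vol}_n(\Omega)},\qquad D(a,x):=\frac n{\|x\|}+\sqrt n\,\|a\|.$$

Consider an oriented bounded edge $\mathsf e=(x,x')$ of the feasible polyhedron, with unit direction $d$. Let $J\cup\{i\}$ and $J\cup\{j\}$ be the bases of $x$ and $x'$. Define the *size* and the *weight* of the edge by

$$\sigma(\mathsf e):=\frac{1-a_j^Tx}{\min\{\|x\|,\|x'\|\}\,D(a_j,x')},\qquad W(\mathsf e):=\frac{\alpha_J\,|d^Ta_j|}{D(a_j,x')}.$$

Neither depends on $v$.

Let $\mathcal A_\varepsilon$ be the event that $\mathcal B$ holds and some nonbasic $j$ satisfies

$$1-a_j^Tx_{opt}\le n\varepsilon\,\big(n+\sqrt n\,\|a_j\|\,\|x_{opt}\|\big).\tag{4}$$

**LEMMA 2.3.** *For $0<\varepsilon\le\frac12$,*

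$$P(\Gamma\le\varepsilon)\le P(\mathcal A_\varepsilon)+C\varepsilon\,E\sum_{\mathsf e:\ \sigma(\mathsf e)\ge n\varepsilon}\frac{W(\mathsf e)}{\sigma(\mathsf e)}.$$

*Proof.* Suppose $\Gamma\le\varepsilon$, and put $x=x_{opt}$ and $x'=x_{II}$. Every improving edge at $x'$ ends in a better vertex, which must be $x$. So $\mathsf e=(x,x')$ is an edge, and exactly one multiplier at $x'$ is negative:

$$v=v'-\lambda a_j,\qquad v'\in\operatorname{cone}(a_k:k\in J),\quad\lambda>0 .$$

Since $v^Tx\le2v^Tx'$ and $\|v\|\le1$,

$$\lambda(1-a_j^Tx)=v^T(x-x')\le2\varepsilon\min\{\|x\|,\|x'\|\}.$$

Thus $\lambda\le2\varepsilon/(\sigma D)$, where $\sigma=\sigma(\mathsf e)$ and $D=D(a_j,x')$.

If $\sigma<n\varepsilon$, then (4) holds. Otherwise $\lambda\|a_j\|\le2/n$, so $\|v'\|\le1+2/n$. In this case $v$ lies in a prism determined by $\mathsf e$. Its base is $\operatorname{cone}(a_k:k\in J)\cap(1+\frac2n)\Omega$ and its height is $2\varepsilon|d^Ta_j|/(\sigma D)$. Given the constraints, this prism has probability at most $2e^2\varepsilon W(\mathsf e)/\sigma(\mathsf e)$. Now sum over the edges. ∎

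### 2.3. Probabilistic Analysis

#### 2.3.1. Nearly Active Constraints

**LEMMA 2.4.** $P(\mathcal A_\varepsilon)\le CN\varepsilon$.

*Proof.* We may assume that $N\varepsilon$ is below a small absolute constant. Fix $x\neq0$ and a radius $\rho$, and put $z=1/(\rho\|x\|)$. A uniform vector of length $\rho$ is feasible at $x$ and satisfies (4) there with probability

$$p=Q(z_1)-Q(z),\qquad z_1=z-n\varepsilon(nz+\sqrt n).$$

For $\zeta\in[z_1,z]$ we have $n\zeta+\sqrt n\ge\frac12(nz+\sqrt n)$ and $Q(\zeta)\le Q(z)+p$. Part 1 of Lemma 2.1 gives

$$p\le \frac{CN\varepsilon}n\Big(Q(z)+p+\frac nm\Big).$$

As $N\varepsilon$ is small, the term $p$ on the right can be absorbed. Averaging over $\rho$ turns $Q(z)$ into $V(x)$. Conditioning on $a^Tx\le1$ costs a factor of at most 2. By Lemma 2.2,

$$P(\mathcal A_\varepsilon)\le 2m\,\frac{CN\varepsilon}n\,E\Big[V(x_{opt})+\frac nm;\ \mathcal B\Big]\le C'N\varepsilon.\qquad∎$$

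#### 2.3.2. Integration along a Line

For $x\ne0$ we define a measure $F_x$ on the hyperplane $\{a:a^Tx=1\}$. Let $u=x/\|x\|$, let $\rho$ have the law of $\|a_1\|$, and put $z=1/(\rho\|x\|)$. Let $\omega$ be an independent uniform unit vector in $u^\perp$. Set

$$\int f\,dF_x:=E\Big[z\,g(z)\,f\big(\rho(zu+\sqrt{1-z^2}\,\omega)\big);\ z<1\Big].$$

Here $zg(z)$ is the density of $a^Tx$ at 1, given $\rho$. Part 1 of Lemma 2.1 yields

$$\|x\|\int D(a,x)\,dF_x(a)=E\big[g(z)(nz+\sqrt n)\big]\le C\frac N{n^2}\Big(V(x)+\frac nm\Big).\tag{5}$$

Fix $J$ and the vectors $a_k$, $k\in J$. These constraints are active on a line $x(\tau)=x(0)+\tau d$ with $\|d\|=1$. Write $R(\tau)=\|x(\tau)\|$ and $V(\tau)=V(x(\tau))$.

A further constraint $a$ crosses this line at $\tau(a)=(1-a^Tx(0))/d^Ta$. The gradient of $\tau(a)$ is $-x(\tau(a))/d^Ta$. The coarea formula on each sphere $\|a\|=\rho$ therefore gives

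$$dF(a)=|d^Ta|\,dF_{x(\tau)}(a)\,d\tau.\tag{6}$$

Define

$$\varphi(\tau):=\int|d^Ta|\,dF_{x(\tau)},\qquad\chi(\tau):=\int\frac{(d^Ta)^2}{D(a,x(\tau))}\,dF_{x(\tau)}.$$

Thus $\varphi$ is the density of the crossing point. By Cauchy–Schwarz and (5),

$$R\,\varphi^2\le C\frac N{n^2}\Big(V+\frac nm\Big)\chi.\tag{7}$$

**LEMMA 2.5.** *For measurable $f\ge0$,*

$$E\Big[\alpha_J\int\chi(\tau)f(V(\tau))\,d\tau\Big]\le C\int_0^{1/2}f(\xi)\,n\xi^{n-1}d\xi .$$

*Proof.* Let $\mathcal C=\operatorname{cone}(a_k:k\in J)$. The probability that $v\in\mathcal C+\mathbb R_+a$ equals

$$\Pi(a)=\frac{|d^Ta|}{\operatorname{vol}_n(\Omega)}\int_{\mathcal C}\operatorname{vol}_1\{\lambda\ge0:\|v'+\lambda a\|\le1\}\,dv'.$$

Fix $x=x(\tau)$ and $\rho$. Then $D=D(a,x)$ is constant, and $d^Ta$ is an affine function of $\omega$.

Suppose $\|v'\|\le1-1/n$ and $|\omega^Tv'|\le5/\sqrt n$. Then $a^Tv'\le5D/n$ and $\|a\|^2\le D^2/n$. Hence $\|v'+\lambda a\|\le1$ for $0\le\lambda\le1/(11D)$.

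We average over $\omega$ using (3), integrate over $v'$ using $(1-1/n)^{n-1}\ge1/e$, and then average over $\rho$. This gives

$$\int|d^Ta|\,\Pi(a)\,dF_{x(\tau)}(a)\ge\frac{\alpha_J\,\chi(\tau)}{22e}.$$

Multiply by $f(V(\tau))$, integrate over $\tau$ and take expectations. By (6), the left side becomes the expectation in Part 1 of Lemma 2.2. ∎

**LEMMA 2.6.** *Let $\Phi(s):=E\sum_{\mathsf e:\ \sigma(\mathsf e)\le s}W(\mathsf e)$. For all $s>0$,*

1. $\Phi(s)\le Cn$,
2. $\Phi(s)\le CNs$.

*Proof. Part 1:* An oriented edge is determined by the pair $(J,j)$, and there are $n\binom mn$ such pairs. We require only that $x'$ be feasible. By (6) and Lemma 2.5,

$$\Phi(s)\le n\binom mnE\Big[\alpha_J\int\chi\,(1-V)^{m-n}d\tau\Big]\le Cn.$$

*Part 2:* There are $nm\binom{m-1}n$ triples $(J,i,j)$. Let $a_i$ and $a_j=a$ cross the line of $J$ at $\tau$ and $\tau'$. The remaining constraints hold at both points with probability at most $\beta(\tau)\beta(\tau')$, where $\beta:=(1-V)^{(m-n-1)/2}$.

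Write $D=D(a,x(\tau'))$ and $b=sD/|d^Ta|$. The condition $\sigma\le s$ means that $\tau$ belongs to

$$I=\{\tau:\ |\tau-\tau'|\le b\min\{R(\tau),R(\tau')\}\}.$$

Hence $\Phi(s)\le nm\binom{m-1}nE[\alpha_J\Theta]$, where

$$\Theta=\int\beta(\tau')\int\frac{(d^Ta)^2}D\Big(\int_I\varphi\beta\,d\tau\Big)dF_{x(\tau')}(a)\,d\tau'.$$

Put $\psi=\sqrt R\,\varphi\beta$, and let $\psi^*$ be its centered Hardy–Littlewood maximal function. We use two standard facts [12]. First, $\|\psi^*\|_2\le C\|\psi\|_2$. Second, the convolution of $\psi$ with a symmetric decreasing kernel $k\geq0$ is at most $\|k\|_1\psi^*$.

On $I$ we have $R(\tau)\ge|\tau-\tau'|/b$. Therefore

$$\int_I\varphi\beta\,d\tau\le\int_{|\tau-\tau'|\le bR(\tau')}\psi(\tau)\sqrt{\frac b{|\tau-\tau'|}}\,d\tau\le4b\sqrt{R(\tau')}\,\psi^*(\tau').$$

Inserting the value of $b$ and then using (7), we obtain

$$\Theta\le4s\int\psi\psi^*\le Cs\int\psi^2\le Cs\frac N{n^2}\int\chi\,\Big(V+\frac nm\Big)(1-V)^{m-n-1}d\tau .$$

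The function $\binom{m-1}nn\xi^{n-1}(1-\xi)^{m-n-1}$ is a probability density on $[0,1]$ with mean $n/m$. Lemma 2.5 now gives

$$\Phi(s)\le Cs\,\frac N{n^2}\cdot nm\cdot\frac{2n}m=2CNs.\qquad∎$$

#### 2.3.3. The Distribution of the Gap (Part 1)

**THEOREM 2.1.** *For every distribution of the RSM, $n\ge3$, $m\ge3n$ and $0<\varepsilon\le1/N$,*

$$P(\Gamma\le\varepsilon)\le CN\varepsilon\ln\frac e{N\varepsilon}.$$

*In particular $E[\ln(1/\Gamma)]\le\ln N+C$.*

*Proof.* We have $1/\sigma=\int_\sigma^\infty s^{-2}ds$. By Lemma 2.6, the expected sum in Lemma 2.3 is at most

$$\int_{n\varepsilon}^\infty\frac{\Phi(s)}{s^2}\,ds\le C\int_{n\varepsilon}^{n/N}\frac Ns\,ds+C\int_{n/N}^\infty\frac n{s^2}\,ds=CN\ln\frac e{N\varepsilon}.$$

Together with Lemma 2.4 this proves the first claim. The second follows by integrating the tail. ∎

## 3. A MATCHING LOWER BOUND ON THE SPHERE

### 3.1. The Law of the Optimal Basis

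In this section we work in the uni-RSM, on the event $\mathcal B$. Relabel the optimal basis as $\{1,\dots,n\}$ and write

$$x_{opt}=u/h,\qquad r=\sqrt{1-h^2},\qquad a_i=hu+rw_i\quad(i\le n),$$

where $\|u\|=1$ and the $w_i$ are unit vectors in $u^\perp$. Then $V(x_{opt})=Q(h)$. Scale $v$ so that $v^Tx_{opt}=1$. Then

$$v=\sum_{i\le n}y_ia_i=hu+rp,\qquad p=\sum_{i\le n} y_iw_i,\qquad y\ge0,\quad\sum_{i\le n} y_i=1 .$$

Let $P_h$ be the conditional law of $(w,y)$ given $h$ and $u$. With respect to the uniform measures, its density is proportional to

$$\operatorname{vol}_{n-1}(\operatorname{conv}(w_1,\dots,w_n))^2\,\big(h^2+r^2\|p\|^2\big)^{-n/2}.\tag{8}$$

One volume factor is the Blaschke–Petkantschin Jacobian ([9]; see also [8, (54)]). The other is the Jacobian of $y\mapsto p$. The last factor is proportional to the density with which a uniform ray meets the hyperplane $\{a:u^Ta=h\}$. Feasibility of the basic solution contributes a factor depending only on $h$.

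Setting $h=1$ in (8) defines a law $P_1$, under which $y$ is uniform and independent of $w$.

For each $i$, write the affine hull of the $w_k$, $k\ne i$, as $\{w\in u^\perp:\nu_i^Tw=\theta_i\}$. Here $\|\nu_i\|=1$, and the sign is chosen so that $H_i:=\nu_i^Tw_i-\theta_i>0$.

**LEMMA 3.1.** $E_h\|p\|^2\le2/(n+1)$.

*Proof.* The density of $P_h$ with respect to $P_1$ is a decreasing function of $\|p\|$. It therefore suffices to treat $P_1$.

Given $w_2,\dots,w_n$, the density of $w_1$ is proportional to $(\nu_1^Tw_1-\theta_1)^2$. Its mean is a nonnegative multiple of $-\theta_1\nu_1$. Since $\nu_1^Tw_2=\theta_1$, we get $E_1[w_1^Tw_2]\le0$. Hence $E_1\|p\|^2\le E_1\sum y_i^2=2/(n+1)$. ∎

### 3.2. Small Multipliers

We look for an edge at $x_{opt}$ on which the objective falls slowly and which other constraints are likely to cut. Let $\omega$ be a uniform unit vector in $u^\perp$. For $K\ge1$, call the index $i$ *$K$-regular* if

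$$P_\omega\big(-\nu_i^T\omega\ge|\theta_i|+H_i/K\big)\ge1/K.\tag{9}$$

This condition becomes weaker as $K$ grows. Put

$$Y:=n^2\min_iy_i,\qquad Y_K:=n^2\min\{y_i:\ i\text{ is $K$-regular}\},$$

with $\min\emptyset=\infty$.

**LEMMA 3.2.** *For $0<\eta\le\frac14$ there are $K,c,C$, depending only on $\eta$, such that for $\frac1{10\sqrt n}\le h<1$ and $0<s\le1$:*

1. $P_h(Y\le s)\le Cs$,
2. $P_h(Y_K\le s)\ge cs$,
3. $P_h(Y_K\le K)\ge1-4\eta$.

*Proof.* Constants in this proof may depend on $\eta$.

Suppose first that $n$ is bounded. The density of $P_h$ with respect to $P_1$ lies between $h^n$ and $h^{-n}$, so it is bounded above and below. Under $P_1$ the vector $y$ is uniform and independent of $w$. Also $|\theta_1|<1$ almost surely, so the index 1 is $K$-regular with probability tending to 1 as $K\to\infty$. All three claims follow. We may therefore assume that $n$ is large in terms of $\eta$.

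*The conditional law of one multiplier.* Put

$$t=\frac{y_1}{1-y_1},\qquad y_k'=\frac{y_k}{1-y_1}\ \ (k\ge2),\qquad p'=\sum_{k\ge2}y_k'w_k,\qquad v'=hu+rp'.$$

Let $\mathcal R=(y_k',w_k)_{k\ge2}$. We have $dy=(1+t)^{-n}dt\,dy'$ and $v=(v'+ta_1)/(1+t)$. By (8), the conditional density of $(t,w_1)$ given $\mathcal R$ is

$$\frac{H_1^2\,L^{-n}}Z,\qquad L:=\frac{\|v'+ta_1\|}{\|v'\|},\qquad Z:=\int_0^\infty\langle H_1^2L^{-n}\rangle\,dt.$$

Here $\langle\cdot\rangle$ is the uniform average over $w_1$, and $\langle H_1^2\rangle=\theta_1^2+\frac1{n-1}$. Since $\|v'\|\ge h\ge\frac1{10\sqrt n}$,

$$L^{-n}\asymp1\qquad\text{for }0\le t\le n^{-3/2}.\tag{10}$$

*A lower bound on $Z$.* Let $t\le1/n$ and $|w_1^Tp'|\le5\|p'\|/\sqrt n$. Then

$$L^2=1+\frac{2t(h^2+r^2w_1^Tp')+t^2}{\|v'\|^2}\le1+\frac Cn .$$

By (3), $Z\ge c\langle H_1^2\rangle/n$. With (10), the conditional density of $t$ is at most $Cn$ on $[0,n^{-3/2}]$. A union bound over the $n$ indices proves Part 1.

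*An upper bound on $Z$.* Let $M=3/\eta$, and let $\mathcal G_1$ be the event $\|p'\|\le M/\sqrt n$. Define $\mathcal G_i$ in the same way for the other indices. We have $\|p'\|\le\|p\|+2y_1$ and $E_hy_1=1/n$. Lemma 3.1 gives $E_h\|p'\|\le3/\sqrt n$, so $P_h(\mathcal G_1)\ge1-\eta$.

On $\mathcal G_1$ we have $|\theta_1|=|\nu_1^Tp'|\le M/\sqrt n$ and $h^2/\|v'\|^2\ge\beta:=1/(1+100M^2)$. Put $\zeta=w_1^Tp'/\|p'\|$. From $\|p'+tw_1\|^2\ge\|p'\|^2(1-\zeta^2)$ we obtain

$$L^2\ge1-(1-\beta)\zeta^2+2\beta t\ge(1-\zeta^2)^{1-\beta}+2\beta t .$$

Integration over $t$ gives

$$Z\le\frac1{\beta(n-2)}\big\langle H_1^2\,(1-\zeta^2)^{-(1-\beta)n/2}\big\rangle .$$

The density of $\zeta$ is at most $\sqrt n(1-\zeta^2)^{(n-4)/2}$. Hence $\langle(1-\zeta^2)^{-(1-\beta/2)n/2}\rangle\le C$ for $n\ge16/\beta$. Every fixed moment of $\sqrt nH_1$ is bounded as well. Hölder's inequality now yields $Z\le C/n^2$.

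Consequently the following two statements hold on $\mathcal G_1$.

(a) Given $\mathcal R$, the density of $t$ is at least $c_1n$ on $[0,n^{-3/2}]$, where $c_1=c_1(\eta)>0$.

(b) Given $\mathcal R$ and a value $t\le n^{-3/2}$, the index 1 is $K$-regular with probability at least $1-\eta$, provided that $K$ is large.

Statement (a) follows from (10) and the bound on $Z$. For (b), note that by (10) and (3) the conditional mean of $H_1^2$ is at most $C\langle H_1^4\rangle/\langle H_1^2\rangle\le C'/n$. So $H_1\le K/\sqrt n$ with probability at least $1-\eta$. The threshold in (9) is then at most $(M+1)/\sqrt n$. For large $n$, a coordinate of $\omega$ exceeds this value with probability bounded away from zero.

*Parts 2 and 3.* For $0<s\le\sqrt n$ let

$$\mathcal E_1(s)=\mathcal G_1\cap\{t\le s/n^2<\min_{k\ge2}y_k'\}.$$

On this event $y_1$ is the unique smallest multiplier and $n^2y_1\le s$. The $n$ analogous events $\mathcal E_i(s)$ are therefore disjoint. Since $y'_k\ge y_k$, statement (a) gives

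$$1\ge\sum_iP_h(\mathcal E_i(s))\ge c_1s\,\big(P_h(Y>s)-\eta\big).\tag{11}$$

For $s$ below a small constant, Part 1 gives $P_h(Y>s)\ge\frac12$. Then (11) and (b) prove Part 2 for these $s$. The remaining $s\le1$ follow by monotonicity, with a smaller $c$.

Finally take $s_1=1/(c_1\eta)$. By (11), $P_h(Y>s_1)\le2\eta$. Let $i^*$ be the index of the smallest multiplier. As $y_{i^*}\le1/n$, the Markov estimate used for $\mathcal G_1$ also gives $P_h(\mathcal G_{i^*})\ge1-\eta$.

The event $\{i^*=1,\ Y\le s_1\}\cap\mathcal G_1$ is determined by $(\mathcal R,t)$, and it forces $t\le n^{-3/2}$ for large $n$. By (b) and symmetry, $P_h(Y_K\le s_1)\ge1-4\eta$. Enlarging $K$ to at least $s_1$ proves Part 3. ∎

### 3.3. The Distribution of the Gap (Part 2)

**LEMMA 3.3.** *For $0<\varepsilon<1$,*

$$P(\Gamma>\varepsilon\mid h,u,w,y)\le\exp\Big(-\frac{(m-n)\,h\,g(h)}K\,\min\Big\{1,\frac{n^2\varepsilon}{KY_K}\Big\}\Big).$$

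*Proof.* Assume $Y_K<\infty$, and let the index $i$ attain it. Put

$$d=-\frac1{rH_i}\Big(\nu_i-\frac{r\theta_i}hu\Big),\qquad s=\frac\varepsilon{y_i}=\frac{n^2\varepsilon}{Y_K}.$$

Then $a_i^Td=-1$, and $a_k^Td=0$ for the other basic indices. So $d$ is an edge direction at $x_{opt}$, and $v^T(x_{opt}+sd)=1-\varepsilon$. If $x_{opt}+sd$ is infeasible, the edge ends earlier in a vertex, and $\Gamma\le\varepsilon$.

Consider a nonbasic vector $a=zu+\sqrt{1-z^2}\,\omega$ with $0\le z\le h$ and $\omega$ in the event of (9). Then

$$a^Td=\frac1{H_i}\Big(-\frac{\sqrt{1-z^2}}r\,\nu_i^T\omega+\frac zh\,\theta_i\Big)\ge\frac1K .$$

Thus $a$ cuts off $x_{opt}+sd$ whenever $z>h(1-s/K)$. Since $g\ge g(h)$ on $[0,h]$, each nonbasic vector does so with probability at least $K^{-1}hg(h)\min\{1,s/K\}$. These vectors are conditionally independent. ∎

**THEOREM 3.1.** *Consider the uni-RSM with $n\ge3$ and $m\ge3n$.*

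1. *For $0<\varepsilon\le1/N$,*
$$P(\Gamma\le\varepsilon)\ge cN\varepsilon\ln\frac e{N\varepsilon}.$$
2. *$P(\Gamma>T/N)\to0$ as $T\to\infty$, uniformly in $m$ and $n$.*

*Proof.* Let $\mathcal H_\eta$ be the event that $\mathcal B$ holds and

$$\frac{\eta n}m\le Q(h)\le\min\Big\{\frac n{\eta m},0.4\Big\}.$$

On this event Part 2 of Lemma 2.1 applies, and hence so does Lemma 3.2. With $K=K(\eta)$, Lemma 3.3 gives

$$P(\Gamma>\varepsilon\mid h,u,w,y)\le\exp\big(-c_\eta\min\{N/n^2,\ N\varepsilon/Y_K\}\big).\tag{12}$$

We estimate $P(\mathcal H_\eta)$ by Lemma 2.2. Markov's inequality gives $P(\Xi>\lambda n/m)\le1/\lambda$. Applied to the number of uniform points below $\eta n/m$, it also gives $P(\Xi<\eta n/m)\le\eta$.

*Part 1:* Take $\eta=\frac1{12}$ and $\lambda=1.2$. Since $1.2\,n/m\le0.4$, we get $P(\mathcal H_\eta)\ge\frac1{12}$. By (12), the conditional probability of $\Gamma\le\varepsilon$ is at least $c\min\{1,N\varepsilon/Y_K\}$. By Part 2 of Lemma 3.2,

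$$E_h\min\Big\{1,\frac{N\varepsilon}{Y_K}\Big\}=\int_0^1P_h\Big(Y_K\le\frac{N\varepsilon}\xi\Big)d\xi\ge c\int_0^1\min\Big\{1,\frac{N\varepsilon}\xi\Big\}d\xi=cN\varepsilon\ln\frac e{N\varepsilon}.$$

*Part 2:* For $T\ge N$ the probability is zero. Otherwise $m\ge T^{1/4}$ and $N/n^2\ge N^{1/3}\ge T^{1/3}$. Since $n\le m/3$, Chebyshev's inequality for the binomial distribution gives $P(\Xi>0.4)\le C/m$. By (12) and Part 3 of Lemma 3.2,

$$P(\Gamma>T/N)\le6\eta+CT^{-1/4}+\exp\big(-c_\eta\min\{T^{1/3},T/K\}\big).$$

Let $T\to\infty$ and then $\eta\to0$. ∎

## 4. THE NUMBER OF ITERATIONS UNTIL STOPPING

### 4.1. The Barrier Method

We recall what we need from [8, Sections 2.2.3 and 3.1]. The Newton decrement is the norm of the Newton step in the Hessian metric.

If (P) is bounded, phase I ends at a point $x_0$. There the logarithmic barrier of the constraints $a_1,\dots,a_m,-v$ has decrement at most $0.36$. By [8, (29)–(36)], the initial barrier parameter satisfies

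$$\tfrac12(1+v^Tx_0)\le\mu_0\le2(1+v^Tx_0).$$

Phase II uses $\mu_k=(1-\frac1{6\sqrt m})^k\mu_0$. At its iterate $x_k$, the function $-v^Tx/\mu_k-\sum\ln(1-a_i^Tx)$ has decrement at most $\frac12$, and $v^T(x_{opt}-x_k)\le2m\mu_k$.

The procedure ROUNDING is called at every $x_k$. It moves in direction $v$ until a constraint becomes active. It then follows projections of $v$ to a vertex and never releases an active constraint. Let $\mathcal K$ be the first $k$ for which this vertex is optimal, with $\mathcal K=0$ if (P) is unbounded.

**THEOREM 4.1.** *Consider any distribution of the RSM with $n\ge3$ and $m\ge3n$. Scale the objective so that $\|v\|\ge\max_i\|a_i\|$, which requires no change in the uni-RSM. Then*

$$E[\mathcal K]\le6\sqrt m\,(\ln(mN)+C)=O(\sqrt m\ln m).$$

*Proof.* The point $v/\|v\|^2$ is feasible, so $v^Tx_{opt}\ge1$ and $\mu_0\le4v^Tx_{opt}$. Hence ROUNDING succeeds once $8m\,e^{-k/(6\sqrt m)}<\Gamma$. Apply Theorem 2.1. ∎

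### 4.2. A Lower Bound in Fixed Dimension

A small gap alone does not force a long run, since ROUNDING may succeed early. We exhibit a configuration that prevents this.

**LEMMA 4.1.** *Let $m\ge(72n)^2$ and $f\in\mathbb R^n$. Let the unit vectors $c_i$ satisfy $\sum c_ic_i^T\succeq\frac m{2n}I$ and $\|\sum c_i-f\|\le3\sqrt m$. If $-f^Tx-\sum\ln(1-c_i^Tx)$ has decrement at most $\frac12$ at $x$, then $\|x\|\le72n/\sqrt m$.*

*Proof.* Put $z_i=c_i^Tx$ and $S=\sum z_i^2/(1-z_i)$. The derivative of the function in direction $x$ is $S+(\sum c_i-f)^Tx$. Splitting the terms at $z_i=\frac34$ shows that the Hessian norm of $x$ is at most $2\sqrt S+\frac43S$. Hence

$$S-3\sqrt m\,\|x\|\le\sqrt S+\tfrac23S .$$

So $S\le36$ or $S\le18\sqrt m\|x\|$. On the other hand $S\ge m\|x\|^2/(2n(1+\|x\|))$. In both cases $\|x\|/(1+\|x\|)\le36n/\sqrt m\le\frac12$. ∎

**THEOREM 4.2.** *For each fixed $n\ge3$ there is $c_n>0$ such that, in the uni-RSM and for all sufficiently large $m$,*

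$$P(\mathcal K\ge2\sqrt m\ln m)\ge c_n .$$

*Hence $E[\mathcal K]=\Theta(\sqrt m\ln m)$ for fixed $n$ and $m\to\infty$.*

*Proof.* Fix $v$ and put $\ell=7200\,n\,m^{-1/(n-1)}$. We use stereographic coordinates $b\in v^\perp$, given by

$$a=\frac{(1-\ell^2\|b\|^2)\,v+2\ell b}{1+\ell^2\|b\|^2}.$$

Choose a unit vector $u\in v^\perp$, and let $B\subset v^\perp$ be the ball of radius 1 about $0.9u$. Let $b_1,\dots,b_{n-1}$ form a regular simplex inscribed in $\partial B\cap\{u^Tb=-0.05\}$. Put $b_n=1.9u$ and $b_0=-0.2u$. These points have the following properties:

- The origin is interior to $\operatorname{conv}(b_1,\dots,b_n)$.
- The circumball of this simplex lies in $\{\|b\|<3\}$ and does not contain $b_0$.
- $\|b_0\|<0.21$, and $\|b_i\|>0.3$ for $i\ge1$.

Choose small disjoint balls around the $n+1$ points within which these properties persist. Let $\mathcal D$ be the event that each of these balls contains exactly one constraint vector, and that no other constraint vector has $\|b\|\le3$. Each region involved has probability $(\text{const}+o(1))/m$. So $P(\mathcal D)$ tends to a positive limit depending only on $n$.

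Stereographic projection takes hyperplane sections of the sphere to spheres. On $\mathcal D$, and for large $m$, the constraints near $b_1,\dots,b_n$ therefore form a feasible basis. Their cone contains $v$, so this basis is optimal.

Now start ROUNDING at any $x$ with $\|x\|\le\ell/100$. A constraint with $a^Tv>0$ meets the line $x+\mathbb Rv$ at objective value

$$1+\frac{2\ell^2\,(\|b\|^2-b^Tx/\ell)}{1-\ell^2\|b\|^2}.$$

For large $m$ this is below $1+0.1\ell^2$ for the constraint near $b_0$, and above $1+0.17\ell^2$ for all others. So ROUNDING first activates a constraint outside the optimal basis, and it fails.

Given $\mathcal D$, the other $m-n-1$ vectors are independent and uniform outside a cap of measure $O(1/m)$. Markov's inequality and the law of large numbers show that

$$\Big\|\sum a_i\Big\|\le2\sqrt m\qquad\text{and}\qquad\sum a_ia_i^T\succeq\frac m{2n}I$$

with conditional probability at least $\frac12$ for large $m$. Assume both inequalities.

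Lemma 4.1, applied to $a_1,\dots,a_m,-v$ with $f=0$, gives $\mu_0\ge\frac14$ for large $m$. For $k\le2\sqrt m\ln m$ we then have $\mu_k\ge m^{-1/3-o(1)}\ge m^{-1/2}$. A second application, with $f=v/\mu_k$, gives

$$\|x_k\|\le72n/\sqrt m\le\ell/100,$$

where we used $n\ge3$. So ROUNDING fails at all these iterates. The upper bound on $E[\mathcal K]$ is Theorem 4.1. ∎

### 4.3. A Lower Bound for All Short Steps

Let $s_i(x)=1-a_i^Tx$. Call a step between interior points $x$ and $x^+$ *short* if

$$\sum_i\big(s_i(x^+)/s_i(x)-1\big)^2\le1.$$

All Newton steps of both phases in [8] are short. Counting such steps through logarithms of slacks follows Nesterov and Todd [10].

**THEOREM 4.3.** *In the uni-RSM, the following holds with probability tending to 1 as $n\to\infty$, uniformly in $m\ge3n$. Every sequence of short steps from the origin to a point $x$ with $v^Tx>v^Tx_{II}$ has at least $\frac15\sqrt n\ln n$ steps.*

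*Proof.* By Theorem 3.1, $\Gamma\le n^{1/4}/N\le n^{-11/4}$ with probability tending to 1. By Lemma 2.2, the same is true of $Q(h)\le0.4$, which implies $h\ge\frac1{10\sqrt n}$. Part 1 of Lemma 3.2 then gives $\min y_i\ge n^{-9/4}$ with probability tending to 1.

On these events, $v^Tx>v^Tx_{II}$ means $\sum_{i\le n}y_is_i(x)<\Gamma$. So $s_i(x)\le n^{-1/2}$ for all $n$ basic constraints.

Truncate each $\ln(1/s_i)$, $i\le n$, to the interval $[0,\frac12\ln n]$, and add the results. This sum must rise from 0 to $\frac n2\ln n$. In a short step at most four slacks change by more than one half, and they contribute at most $2\ln n$. The other slacks contribute at most $2\sqrt n$ in total. The number of steps is therefore at least

$$\frac{n\ln n}{4\sqrt n+4\ln n}\ge\tfrac15\sqrt n\ln n$$

for large $n$. ∎

## 5. CONCLUDING REMARKS

On the sphere we have $v^Tx_{opt}\ge1$, so Theorem 2.1 also bounds the lower tail of the absolute gap $U$ studied in [8]. The exponent below $3/7$ obtained there can be raised to 1 at the price of a logarithm. For the relative gap, Theorem 3.1 shows that neither this logarithm nor the scale $1/N$ can be improved. This differs from binary optimization over a fixed feasible set with independent costs of bounded density, where the lower tail of the gap has a linear bound [2].

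The closest other results known to us concern related quantities. Spielman and Teng [11] obtain a tail of order $\varepsilon^{1/3}$, with further norm factors, for the threshold of a different termination rule. Their model allows Gaussian perturbations of arbitrary data and is not covered here. Ben-Hur et al. [3] study the smallest reduced cost of a Gaussian problem, which does not take edge lengths into account. We know of no earlier two-sided estimate for the gap between vertices of a random polyhedron.

For $m\ge2^n$, the number $N$ has the order of $(n^2m^{1/(n-1)})^2$. This is the square of Borgwardt's sharp bound [5] on the expected number of shadow vertices. In that range, one quantity describes both the length of a shadow-vertex path and the relative accuracy at which rounding is certain to succeed.

Our iteration bounds have limits. The constant in Theorem 4.2 depends on $n$. Theorem 4.3 concerns the criterion $v^Tx>v^Tx_{II}$ and does not exclude an earlier success of ROUNDING. Neither theorem applies to long-step methods. We have not treated the separate cost of phase I, the range $m<3n$, or the existence of a limit law for $N\Gamma$.
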